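\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Span}{\mathrm{span}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Nonnegative Rank of Factorial Articulation Families on a Background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separable factorial articulation family with $P$ parts, each in $A$ articulations, has nonnegative rank $PA$. We ask what happens to this number when a constant background $\eps$ is added to the data. For every integer $\eps\ge 0$ the answer is exactly $P(A-1)+\lceil P/(1+A\eps)\rceil$, and this value persists on an interval whose length does not depend on $P$. The lower bound comes from a general inequality: a $d$-polytope with Minkowski asymmetry $s$ has extension complexity at least $d+d/s$. In particular, every centrally symmetric $d$-polytope has extension complexity at least $2d$. We also determine all cases of equality.
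\end{abstract}

\section{Introduction}
Nonnegative matrix factorization (NMF) is often used to decompose a collection of images into parts. A standard model in which it succeeds is the separable factorial articulation family of \citet{DS}. There are $P$ parts, each part has $A$ articulations, every combination of articulations occurs, and each articulation owns a pixel that no other articulation touches. The Swimmer data set is the case $P=A=4$.

\citet{PD} point out that these families lie outside the usual theory of uniqueness, because their nonnegative rank $PA$ exceeds their rank. They distinguish alternative factorizations within one column space (Type I) from those that move the column space (Type II, or Type III if both occur). They then show that an \emph{invariant region}, such as the body of the swimmer, produces Type II non-identifiability. Their invariant regions avoid the pixels that identify the articulations, and so they leave the number of factors unchanged.

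The simplest invariant region, a gray background, does not avoid those pixels. Offsets are known to harm the uniqueness of NMF \citep{LH}. Here we ask a more basic question: \emph{how many factors does the family have once the background is added?} A background leaves the rank at $P(A-1)+1$, so the answer could be anywhere between that number and $PA$.

To our knowledge, only special cases have been settled. Without a background, the value $PA$ is the extension complexity of a product of simplices; see \citet{FKPT} for cubes and \citet{TWZ} in general. The case $P=A=2$ is the problem of nested rectangles \citep{FP}. For other cases the usual arguments break down. Bounds based on the zero pattern say nothing about a positive matrix. Nor is there a general principle that treats the parts one at a time, since extension complexity is not additive over products \citep{Liu}.

In this paper, we determine the nonnegative rank for all $P$ and $A$ and every constant integer background, and we give two-sided bounds for all other backgrounds. The minimal factorizations that we find are indexed by trees, and their basis images mix several parts.

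Our lower bound is a statement about arbitrary polytopes. The closest earlier result is due to \citet{GL02,GL08}: a $d$-polytope with asymmetry $s$ has at least $d+d/s$ vertices. This controls only the factorizations whose basis stays in the column space of the data. We prove the same bound for extension complexity, which can be exponentially smaller than the number of vertices and which controls all factorizations. The result appears to be new even for centrally symmetric polytopes, where it gives the sharp bound $2d$. For comparison, the face-counting bound of \citet{Goemans} gives only about $d\log_2 3$ for the cube.

\section{Brief Review of Nonnegative Rank and Polytopes}\label{sec:review}
The \emph{nonnegative rank} $\rank_+(S)$ of $S\in\R_+^{M\times N}$ is the least $r$ such that $S=UV$ with $U\in\R_+^{M\times r}$ and $V\in\R_+^{r\times N}$. A factorization with this $r$ is \emph{minimal}. We write $[n]=\{1,\dots,n\}$, $\one$ for an all-ones vector and $\be_a$ for a unit vector. Inequalities between vectors are entrywise.

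The \emph{extension complexity} $\xc(K)$ of a polytope $K$ is the least number of facets of a polytope that maps affinely onto $K$. Suppose that $K$ has dimension $d\ge1$. Its \emph{Minkowski asymmetry} is the least $s$ such that $-K$ lies in a translate of $sK$. The asymmetry is $1$ for centrally symmetric polytopes and $d$ for simplices. If $-K\subset sK+v$, then moving the origin to $-v/(1+s)$ gives
\[
-K\subset sK .
\]
The origin is then in the relative interior of $K$, because a linear functional that is nonnegative on $K$ must vanish on $K$.

We use two classical intersection theorems.

\begin{thm}[Helly]\label{thm:helly}
Consider a finite family of at least $m$ convex sets in $\R^{m-1}$. If every $m$ of them have a common point, then all of them do.
\end{thm}

\begin{thm}[Topological Tverberg theorem; \citealp{BSS,Oz,Vol}]\label{thm:tverberg}
Let $t$ be a prime power. Every continuous map from a simplex with more than $(t-1)m$ vertices to $\R^{m-1}$ takes a common value at some $t$ points lying in pairwise disjoint faces.
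\end{thm}

\section{Characterizing the Effect of a Background}\label{sec:main}
Fix $P\ge1$ and $A\ge2$. We regard a vector $b\in\R^{PA}$ as a list of \emph{blocks} $b_p\in\R^A$, one for each part. For a choice of articulations $x\in[A]^P$, let $h(x)=(\be_{x_1},\dots,\be_{x_P})$. The binary complete factorial sampling is the $PA\times A^P$ matrix $H$ with columns $h(x)$.

\begin{defn}
A \emph{background} is a vector $b\in\R_+^{PA}$. The family on this background is $S_b=H+b\one^T$. The \emph{level} of part $p$ is $\lambda_p=1+\sum_a b_{p,a}$, and we set
\[
\lambda=\max_p\lambda_p,\qquad \kappa=1+\min_p\sum_a\lfloor b_{p,a}\rfloor .
\]
\end{defn}

The affine hull of the columns of $S_b$ has dimension $P(A-1)$ and misses the origin. Thus $\rank(S_b)=P(A-1)+1$ for every $b$. The following is our main result.

\begin{thm}\label{thm:main}
Let $b$ be a background.
\begin{enumerate}
\item[(a)] We have
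\[
P(A-1)+\lceil P/\lambda\rceil\;\le\;\rank_+(S_b)\;\le\;P(A-1)+\lceil P/\kappa\rceil .
\]
In particular, the bounds coincide if $b$ is integral and all parts have the same level.
\item[(b)] Let $k$ and $n$ be positive integers such that $nk(A-1)+n+1$ is a prime power. If $\lambda<k+\frac1{n(A-1)}$, then
\[
\rank_+(S_b)\ge P(A-1)+\lceil P/k\rceil .
\]
\end{enumerate}
\end{thm}

We prove the lower bounds in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. For a constant background the theorem takes the following form.

\begin{cor}\label{cor:uniform}
For every $A\ge2$ and every integer $\eps_0\ge0$ there is an $\eta>0$ such that, for all $P$ and all $\eps\in[\eps_0,\eps_0+\eta)$,
\[
\rank_+(H+\eps\one\one^T)=P(A-1)+\left\lceil\frac{P}{1+A\eps_0}\right\rceil .
\]
If $A=2$ and $2\eps_0+3$ is a prime power, we may take $\eta=1/2$.
\end{cor}

\begin{proof}
Let $k=1+A\eps_0$. By Dirichlet's theorem on primes in arithmetic progressions, there is an $n$ as in Theorem~\ref{thm:main}(b). Set $\eta=1/(nA(A-1))$. On the stated interval, $\kappa=k$ and $\lambda=1+A\eps<k+\frac1{n(A-1)}$. Under the last hypothesis we may take $n=1$.
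\end{proof}

For instance, with two articulations the nonnegative rank is $2P$ for $0\le\eps<\frac12$, it is $\lceil4P/3\rceil$ for $1\le\eps<\frac32$, and it is $\lceil6P/5\rceil$ for $2\le\eps<\frac52$.

\begin{ex}\label{ex:three}
Let $P=3$, $A=2$ and $\eps=1$. The eight columns of $H+\one\one^T$ lie in the cone generated by the four columns of
\[
U=\left(\begin{array}{cccc}
1&1&0&0\\ 0&0&1&1\\ \hline
1&0&1/2&1/2\\ 0&1&1/2&1/2\\ \hline
1/2&1/2&1&0\\ 1/2&1/2&0&1
\end{array}\right).
\]
For example, $h(1,1,1)+\one=U\,(\tfrac32,\tfrac12,1,0)^T$. The six articulations have been replaced by four basis images, each of which involves all three parts. \hfill$\square$
\end{ex}

\begin{remark}\label{rem:W}
The matrix $S_b$ records only the identifying pixels. A general family with an invariant image $v\ge0$ has the form $S=WH+v\one^T$, where $W\ge0$ and, after scaling rows, $PA$ of the rows of $W$ form an identity matrix. Let $b$ be the restriction of $v$ to these rows. Then $S_b$ is a submatrix of $S$, so our lower bounds hold for $S$. Now suppose that $v\ge Wb$. We have $S=WS_b+(v-Wb)\one^T$, and the rows in block $p$ of $S_b$ sum to $\lambda_p\one^T$. Every row of $S$ is therefore a nonnegative combination of rows of $S_b$, and $\rank_+(S)=\rank_+(S_b)$.
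\end{remark}

\section{Characterizing Polytopes with Small Extensions}\label{sec:lower}
In this section, we show that a short factorization of $S_b$ yields a polytope with small extension complexity and small asymmetry, and that these two quantities cannot both be too small. The first step uses the standard correspondence between factorizations and nested polytopes \citep{Yan,GG,BFPS}.

\begin{prop}\label{prop:nested}
There is a polytope $K$ of dimension $P(A-1)$ and asymmetry at most $\lambda(A-1)$ such that $\xc(K)\le\rank_+(S_b)$.
\end{prop}

\begin{proof}
Let $S_b=UV$ be minimal, with inner dimension $r$. Let $E\subset\R^{PA}$ be the affine space in which every block sums to $1$, and set
\[
Q=\{z\in\R^r_+: Uz-b\in E\},\qquad K=UQ-b .
\]
No column of $U$ is zero, and the entries of $Uz$ have a fixed sum on $Q$. So $Q$ is a polytope with at most $r$ facets.

Let $\Delta\subset\R^A$ be the probability simplex. The columns of $V$ lie in $Q$, and $Uz\ge0$ on $Q$. Hence
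\[
\Delta^P\subset K\subset\prod_p(\lambda_p\Delta-b_p)\subset E,
\]
which gives the dimension of $K$. Since $\one-\Delta\subset(A-1)\Delta$, the set $-K$ lies in a translate of $\lambda(A-1)\Delta^P$, and hence in a translate of $\lambda(A-1)K$.
\end{proof}

\begin{thm}\label{thm:asym}
Let $K\subset\R^d$ be a $d$-polytope, $d\ge1$, with $-K\subset sK$.
\begin{enumerate}
\item[(a)] We have $\xc(K)\ge d+d/s$.
\item[(b)] If $n$ is a positive integer and $t>n(1+s)$ is a prime power, then
\[
\xc(K)\ge d+\frac{nd}{t-1-n}.
\]
\end{enumerate}
\end{thm}

An extension of $K$ may be far more asymmetric than $K$, so we cannot apply the bound of Gluskin and Litvak to it. We will instead build from an extension with $r$ facets a family of probability vectors on $[r]$. This family has only $r-d-1$ parameters, yet every positive probability vector is at most $1+s$ times one of its members.

Let $r=\xc(K)$ and $m=r-d$. Let $Q$ be a polytope with $r$ facets and let $\pi$ be an affine map with $\pi(Q)=K$. Using the facet slacks as coordinates, we write $Q=L\cap\R_+^r$, where $L$ is the affine hull of $Q$. The relative interior of $Q$ consists of the positive vectors in $L$. As $Q$ is bounded, $0\notin L$. Define
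\begin{align*}
X&=\{w\in L: w>0,\ \pi(w)=0\},\\
Y&=\{y\in\R^r: y>0,\ \langle y,z\rangle=1\text{ for all }z\in L\}.
\end{align*}
The set $X$ is nonempty because $\pi$ maps the relative interior of $Q$ onto the interior of $K$. It has dimension $\dim L-d$.

The direction space of $L$ contains no nonzero nonnegative vector. By Gordan's theorem of the alternative, it is orthogonal to a positive vector, and a multiple of that vector lies in $Y$. So $Y$ is a nonempty, relatively open subset of a translate of $\Span(L)^\perp$, and has dimension $r-\dim L-1$. It is bounded because $L$ contains a positive vector.

Thus $X\times Y$ is a bounded convex set of dimension $m-1$, and
\begin{equation}\label{eq:sum}
\sum_{j=1}^r w_jy_j=1\qquad\text{for all }(w,y)\in X\times Y .
\end{equation}

\begin{prop}\label{prop:dom}
There is a continuous map $\theta$ from the positive probability vectors in $\R^r$ to $X\times Y$ such that $\theta(\mu)=(w,y)$ satisfies
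\[
\mu_j\le(1+s)\,w_jy_j\qquad\text{for all }j\in[r].
\]
\end{prop}

\begin{proof}
The function $\sum_j\mu_j\log y_j$ is strictly concave on $Y$ and tends to $-\infty$ at the relative boundary. Let $y$ be its unique maximizer. The Hessian is negative definite, so $y$ depends continuously on $\mu$ by the implicit function theorem.

Put $z_j=\mu_j/y_j$. The first-order condition says that $z$ is orthogonal to $\Span(L)^\perp$, so $z\in\Span(L)$. Within $\Span(L)$, the hyperplane $L$ is given by $\langle y,\cdot\rangle=1$. Since $\langle y,z\rangle=\sum_j\mu_j=1$ and $z>0$, we obtain $z\in Q$.

Triangulate $K$, lift the vertices of the triangulation to $Q$, and interpolate affinely. This gives a continuous map $\sigma:K\to Q$ with $\pi\circ\sigma=\mathrm{id}$. Since $-\pi(z)/s\in K$, we may set
\[
w=\frac{z+s\,\sigma(-\pi(z)/s)}{1+s}.
\]
Then $w\in L$, $\pi(w)=0$ and $w\ge z/(1+s)>0$. Hence $w\in X$ and $(1+s)w_jy_j\ge z_jy_j=\mu_j$.
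\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Fix $0<\delta<1$.

(a) For $j\in[r]$, consider the convex set
\[
C_j=\left\{(w,y)\in X\times Y:\ w_jy_j\ge\frac{1-\delta}{(1+s)m}\right\}.
\]
Given any $m$ indices, there is a positive probability vector $\mu$ with $\mu_j\ge(1-\delta)/m$ at each of them. The point $\theta(\mu)$ then lies in the corresponding $m$ sets. By Theorem~\ref{thm:helly}, all $r$ sets have a common point. At that point, \eqref{eq:sum} gives $(1-\delta)r\le(1+s)m$. Letting $\delta\to0$, we get $r\le(1+s)(r-d)$, which is the claim.

(b) Suppose that $nr>(t-1)m$. For a probability vector $u$ on $[r]\times[n]$, let $\bar u_j=\sum_iu_{j,i}$. Apply Theorem~\ref{thm:tverberg} to the map
\[
u\mapsto\theta\big((1-\delta)\bar u+\delta\one/r\big).
\]
We obtain $u^1,\dots,u^t$ with disjoint supports and a common image $(w,y)$. By Proposition~\ref{prop:dom}, $(1-\delta)\bar u^l_j\le(1+s)w_jy_j$ for all $j$ and $l$. For fixed $j$, at most $n$ of the numbers $\bar u^l_j$ are nonzero. Summing over the nonzero terms and using \eqref{eq:sum}, we find $(1-\delta)t\le n(1+s)$. This is false for small $\delta$. Hence $nr\le(t-1)(r-d)$. As $s\ge1$, we have $t-1-n>0$, and the claim follows.
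\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:asym} to a translate of the polytope in Proposition~\ref{prop:nested}, with $d=P(A-1)$ and $s=\lambda(A-1)$. For (a), note that $d/s=P/\lambda$. For (b), let $t=nk(A-1)+n+1$. The hypothesis on $\lambda$ says that $n(1+s)<t$, and $nd/(t-1-n)=P/k$.
\end{proof}

\begin{remark}
The splitting $\mu_j=z_jy_j$ is the usual duality for weighted analytic centers; the idea appears in \citet{Loz} and \citet{CKLMS}. The count in part (a) was suggested by work of \citet{Rauh} on the dimension that an exponential family needs in order to approximate every distribution. Partitions into equal blocks are extremal there, as they are below.
\end{remark}

\begin{cor}\label{cor:extremal}
Let $s\ge1$, and suppose that $s$ is an integer or that $\lfloor s\rfloor+2$ is a prime power. The least extension complexity of a $d$-polytope with asymmetry at most $s$ is $d+\lceil d/\lfloor s\rfloor\rceil$. In particular, asymmetry less than $2$ forces $\xc(K)\ge2d$.
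\end{cor}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:asym}(a), or (b) with $n=1$ and $t=\lfloor s\rfloor+2$. It is attained by a product of $\lceil d/\lfloor s\rfloor\rceil$ simplices of dimension at most $\lfloor s\rfloor$.
\end{proof}

Products of simplices are not the only extremal polytopes. For a positive integer $s$, consider the $s$-simplex $T_s=\{v\in\R^{s+1}:\sum_jv_j=0,\ v\ge-\one\}$.

\begin{thm}\label{thm:equality}
Let $K$ be a $d$-polytope, $d\ge1$, with $-K\subset sK$. Then $\xc(K)=d+d/s$ if and only if $s$ and $m=d/s$ are integers and $K$ is linearly isomorphic to
\begin{equation}\label{eq:extremal}
\bigcup_{\rho\in\Gamma\cap\R^m_+}\rho_1T_s\times\dots\times\rho_mT_s
\end{equation}
for some affine subspace $\Gamma$ of $\{\rho\in\R^m:\sum_i\rho_i=m\}$ that contains $\one$.
\end{thm}

\begin{proof}
The set \eqref{eq:extremal} is a projection of the polytope of all $(\rho,v^1,\dots,v^m)$ with $\rho\in\Gamma$, $\sum_jv^i_j=0$ and $v^i\ge-\rho_i\one$. This description has $(s+1)m=d+d/s$ inequalities. Together with Theorem~\ref{thm:asym}(a), this proves sufficiency.

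Conversely, keep the notation above and suppose that $r=(1+s)m$. Take a common point of the sets $C_j$ for each $\delta$, and let $(w,y)$ be a limit point as $\delta\to0$. Then $w_jy_j\ge1/r$ for all $j$, and equality holds by \eqref{eq:sum}. After dividing the $j$-th coordinate of $\R^r$ by $w_j$, we may therefore assume that
\[
\one\in L,\qquad\pi(\one)=0,\qquad\textstyle\sum_jz_j=r\ \text{ for all }z\in L .
\]
The linear space $L-\one$ is orthogonal to $\one$. Let $N\subset L-\one$ be the kernel of the linear map $v\mapsto\pi(\one+v)$, and let $D$ be the orthogonal complement of $N$ in $L-\one$. This map identifies $D$ with $\R^d$, and under this identification
\begin{equation}\label{eq:K}
K=\{v\in D:\ \one+v+u\ge0\text{ for some }u\in N\}.
\end{equation}

Suppose that $v\in D$ and $\one+v\ge0$. Then $v\in K$, so $\one-v/s+u\ge0$ for some $u\in N$. The inner product of this vector with $\one+v$ is $r-\|v\|^2/s$, and it is nonnegative. Hence $\|\one+v\|^2\le(1+s)r=r^2/m$. It follows that every point of the $d$-polytope
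\[
Z=\tfrac mr(\one+D)\cap\R_+^r
\]
has coordinate sum $m$ and squared norm at most $m$. A vertex of $Z$ has at least $d$ zero coordinates, and so at most $m$ nonzero ones. By the Cauchy--Schwarz inequality, it is a $0/1$ vector with exactly $m$ ones.

Thus $Z$ is a simple $0/1$ polytope. Such polytopes are products of simplices \citep{KW}; we give the short argument for our case. Fix a vertex, with support $B$. The $d$ coordinates outside $B$ are affine coordinates on the affine hull of $Z$, which is therefore given by equations
\[
z_i+\sum_{j\notin B}\alpha_{ij}z_j=1,\qquad i\in B .
\]
Increasing a single $z_j$ with $j\notin B$ traces an edge of $Z$. Its other endpoint is again a $0/1$ vector with $m$ ones, and has $z_j=1$. Hence $\alpha_{ij}=1$ for exactly one $i$, and $\alpha_{ij}=0$ for the others.

The equations now say that $z$ sums to $1$ on each of the $m$ classes of a partition of $[r]$. Since $\frac mr\one\in Z$, every class has $r/m=s+1$ elements, and so $s$ is an integer. The space $D$ consists of all vectors that sum to zero on each class. Since $N\perp D$, the vectors of $\one+N$ are constant on each class. Their values form an affine subspace $\Gamma\subset\R^m$ of the required kind, and \eqref{eq:K} becomes \eqref{eq:extremal}.
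\end{proof}

\begin{ex}
Let $s=1$. Up to affine isomorphism, the centrally symmetric $d$-polytopes with extension complexity $2d$ are exactly the sets
\[
\{x\in\R^d:\ \text{there is }\rho\in\Gamma\text{ with }|x_i|\le\rho_i\text{ for all }i\},
\]
with $\Gamma$ as in Theorem~\ref{thm:equality}. The smallest choice of $\Gamma$ gives the cube, and the largest gives the cross-polytope. \hfill$\square$
\end{ex}

\section{Constructing Minimal Factorizations}\label{sec:upper}
In this section, we show that any group of at most $\kappa$ parts can be factored without leaving its column space. The basis images correspond to the leaves of a decision tree that examines each part at exactly one node.

\begin{prop}\label{prop:tree}
Let $G$ be a set of $g$ parts, where $1\le g\le\kappa$. There are $g(A-1)+1$ nonnegative vectors whose cone contains the restriction to $G$ of every column of $S_b$.
\end{prop}

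\begin{proof}
All vectors in this proof are restricted to the blocks in $G$. Choose an integer vector $c$ with $0\le c\le b$ and $\sum_ac_{p,a}=g-1$ for each $p\in G$.

We build a rooted tree on $G$ recursively. The empty set gives a leaf. Given a nonempty set $G'\subset G$, choose any $p\in G'$ as its root. Split $G'\setminus\{p\}$ into $A$ possibly empty sets of sizes $\nu_{p,a}\le c_{p,a}$, which is possible since $|G'|-1\le g-1$. Attach the tree of the $a$-th set to $p$ as branch $a$. The final tree has one internal node for each part, and it has $g(A-1)+1$ leaves.

Let $o_p=g-1-\sum_a\nu_{p,a}$ be the number of parts that are neither $p$ nor descendants of $p$. The vector $c_p-\nu_p$ is nonnegative with sum $o_p$. So there is a probability vector $\gamma_p\in\R^A$ with
\[
c_p=\nu_p+o_p\gamma_p .
\]
For each leaf $\ell$, define a vector $u^\ell$ by its blocks:
\[
u^\ell_p=\begin{cases}\be_a,&\text{if $\ell$ lies in branch $a$ of $p$},\\ \gamma_p,&\text{if $\ell$ is not a descendant of $p$}.\end{cases}
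\]

Now fix articulations $x$. For $q\in G$, consider the random walk that starts at $q$, takes branch $x_q$, and leaves each later node $p$ by a branch drawn from $\gamma_p$. Let $f^q$ be the expectation of $u^\ell$, where $\ell$ is the leaf at which the walk ends. Then
\[
f^q_p=\begin{cases}\be_{x_p},&\text{if }q=p,\\ \be_a,&\text{if $q$ lies in branch $a$ of $p$},\\ \gamma_p,&\text{otherwise}.\end{cases}
\]
The first two cases are immediate. In the third, $u^\ell_p=\gamma_p$ if the walk misses $p$, and $u^\ell_p$ has conditional mean $\gamma_p$ if the walk visits $p$. Summing over $q$ gives
\[
\sum_{q\in G}f^q_p=\be_{x_p}+\nu_p+o_p\gamma_p=\be_{x_p}+c_p .
\]
Thus $h(x)+c$ is a nonnegative combination of the $u^\ell$, with total weight $g$. The same weights express $h(x)+b$ in terms of the nonnegative vectors $u^\ell+(b-c)/g$.
\end{proof}

Example~\ref{ex:three} comes from the tree with part $1$ at the root and parts $2$ and $3$ as its children.

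\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Partition the parts into $\lceil P/\kappa\rceil$ groups of size at most $\kappa$. Apply Proposition~\ref{prop:tree} to each group, and extend the resulting vectors by zero. This gives $P(A-1)+\lceil P/\kappa\rceil$ generators in total.
\end{proof}

We can now say when the column space of a minimal factorization is determined by the data.

\begin{cor}\label{cor:types}
Let $b$ be integral, and let every part have the same level $\lambda\ge2$. If $P\le\lambda$, then every minimal factorization $S_b=UV$ has $\col(U)=\col(S_b)$, so only Type I non-identifiability can occur. If $P>\lambda$, then there are minimal factorizations with different column spaces, at least one space for each partition of the parts into $\lceil P/\lambda\rceil$ groups of size at most $\lambda$.
\end{cor}

\begin{proof}
If $P\le\lambda$, then $\rank_+(S_b)=\rank(S_b)$, which gives the first claim. If $P>\lambda\ge2$, there are at least two partitions of the stated kind, and each gives a minimal factorization by Theorem~\ref{thm:main}. The restriction of $S_b$ to a group of $g$ parts has rank $g(A-1)+1$, so the generators of that group span exactly its column space. Hence $\col(U)$ consists of all vectors whose block sums agree within each group. This space determines the partition.
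\end{proof}

\subsection{Example: The Swimmer on a Gray Background}
In the binary Swimmer data set, the sixteen limb positions and the body occupy disjoint sets of pixels. The data matrix has rank $13$ and nonnegative rank $16$ \citep{GLuce}. Add $\eps$ to every pixel of every image. Remark~\ref{rem:W} applies, with the limb positions as the columns of $W$ and with $v$ equal to the body plus $\eps\one$. The nonnegative rank is therefore that of $H+\eps\one\one^T$ with $P=A=4$.

By Theorem~\ref{thm:main}(a), it remains $16$ for $\eps<1/12$. It is at least $15$ for $\eps<1/4$ and at least $14$ for $\eps<3/4$. For $\eps\ge1$ it equals $13$. So when the background is as bright as a limb, the decomposition into limb positions is no longer minimal.

\section{Discussion}
A background can change both the number of factors and the type of non-identifiability. For a constant integer background $\eps$, the gap between nonnegative rank and rank is exactly $\lceil P/(1+A\eps)\rceil-1$. Selecting the number of factors by the smallest exact fit can thus undercount the articulations even on noiseless data. We close with three questions that our results leave open.

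\subsection{Fractional Backgrounds}
Before rounding, the terms $P/\lambda$ and $P/\kappa$ in Theorem~\ref{thm:main}(a) differ by the factor $(1+A\eps)/(1+A\lfloor\eps\rfloor)$, which tends to $1$ as $\eps$ grows. Outside the intervals of Corollary~\ref{cor:uniform}, we do not know the exact value in general. The jumps can be irrational: for $P=A=2$, the criterion for nested rectangles in \citet{FP} places the jump at $\eps=1/\sqrt2$.

\subsection{Parts with Different Levels}
Our lower bound uses only the largest level. It would be natural for the stronger inequality $\rank_+(S_b)\ge P(A-1)+\sum_p1/\lambda_p$ to hold. This would follow from a version of Theorem~\ref{thm:asym}(a) in which $d/s$ is replaced by minus the trace of an arbitrary linear map of $K$ into itself.

\subsection{The Role of Prime Powers}
Prime powers enter only through Theorem~\ref{thm:tverberg}, and our map $\theta$ has much more structure than an arbitrary continuous map. We do not know whether Corollary~\ref{cor:extremal} holds for every real $s\ge1$. The first range not covered is $4<s<5$.

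\begin{thebibliography}{99}
\bibitem[B\'ar\'any et al.(1981)]{BSS} I. B\'ar\'any, S. B. Shlosman and A. Sz\H{u}cs. On a topological generalization of a theorem of Tverberg. \emph{J. London Math. Soc.}, 23, 1981.
\bibitem[Braun et al.(2015)]{BFPS} G. Braun, S. Fiorini, S. Pokutta and D. Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.}, 40, 2015.
\bibitem[Csisz\'ar et al.(1990)]{CKLMS} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 10, 1990.
\bibitem[Donoho and Stodden(2003)]{DS} D. Donoho and V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? \emph{NIPS}, 2003.
\bibitem[Fawzi and Parrilo(2016)]{FP} H. Fawzi and P. A. Parrilo. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. \emph{Math. Program.}, 158, 2016.
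\bibitem[Fiorini et al.(2013)]{FKPT} S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.}, 313, 2013.
\bibitem[Gillis and Glineur(2012)]{GG} N. Gillis and F. Glineur. On the geometric interpretation of the nonnegative rank. \emph{Linear Algebra Appl.}, 437, 2012.
\bibitem[Gillis and Luce(2014)]{GLuce} N. Gillis and R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem[Gluskin and Litvak(2002)]{GL02} E. D. Gluskin and A. E. Litvak. On the asymmetry constant of a body with few vertices. \emph{Geom. Dedicata}, 90, 2002.
\bibitem[Gluskin and Litvak(2008)]{GL08} E. D. Gluskin and A. E. Litvak. Asymmetry of convex polytopes and vertex index of symmetric convex bodies. \emph{Discrete Comput. Geom.}, 40, 2008.
\bibitem[Goemans(2015)]{Goemans} M. X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.}, 153, 2015.
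\bibitem[Kaibel and Wolff(2000)]{KW} V. Kaibel and M. Wolff. Simple 0/1-polytopes. \emph{European J. Combin.}, 21, 2000.
\bibitem[Laurberg and Hansen(2007)]{LH} H. Laurberg and L. K. Hansen. On affine non-negative matrix factorization. \emph{ICASSP}, 2007.
\bibitem[Liu(2026)]{Liu} M. Liu. Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631, 2026.
\bibitem[Lozanovskii(1969)]{Loz} G. Ya. Lozanovskii. On some Banach lattices. \emph{Siberian Math. J.}, 10, 1969.
\bibitem[\"Ozaydin(1987)]{Oz} M. \"Ozaydin. Equivariant maps for the symmetric group. Preprint, 1987.
\bibitem[Pan and Doshi-Velez(2016)]{PD} W. Pan and F. Doshi-Velez. A characterization of the non-uniqueness of nonnegative matrix factorizations. arXiv:1604.00653, 2016.
\bibitem[Rauh(2011)]{Rauh} J. Rauh. Optimally approximating exponential families. arXiv:1111.0483, 2011.
\bibitem[Tiwary et al.(2017)]{TWZ} H. R. Tiwary, S. Weltge and R. Zenklusen. Extension complexities of Cartesian products involving a pyramid. \emph{Inform. Process. Lett.}, 128, 2017.
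\bibitem[Volovikov(1996)]{Vol} A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. \emph{Math. Notes}, 59, 1996.
\bibitem[Yannakakis(1991)]{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 43, 1991.
\end{thebibliography}

\end{document}
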